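# Reckless Reinforcement Learning in Normal Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The actor–critic algorithm of Leslie and Collins converges in two-player zero-sum games and in partnership games when no player is *reckless*, that is, when values are learned faster than strategies change. We ask what happens when both players are reckless. They then behave like ordinary independent Boltzmann Q-learners, and the answer depends on the number of actions. In zero-sum games with at most 8 actions each, they converge almost surely to the Nash distribution at every temperature. That distribution is linearly stable whenever both equilibrium strategies have varentropy below 4, and the constant 4 is sharp. It follows that stability always holds with at most 34 actions each. In contrast, on an open set of $3\times36$ zero-sum games the strategies almost surely fail to converge. In partnership games, nondegenerate local maxima of the potential are stable with at most 8 actions each, while convergence can fail almost surely with 12.

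## 1 Introduction

In the learning algorithm of Leslie and Collins [12], each player estimates the value of her actions from the rewards she receives, and moves her strategy towards a smooth best response to these estimates. Their paper ends by observing that players have much freedom in choosing learning rates, provided that none is "reckless": the estimates must move on a faster timescale than the strategy. It is natural to ask whether this proviso is needed in zero-sum and partnership games, the two classes for which they prove convergence.

The question matters beyond their algorithm. The most reckless player of all simply plays the smooth best response to her current estimates, and this is textbook Q-learning with Boltzmann exploration.

Only the action played has its value updated, and this creates a feedback absent from the smooth best response dynamics. Suppose the opponent's behaviour raises all of a player's rewards equally. Her frequently used actions register the rise first, so her strategy moves although her incentives have not changed. This in turn shifts the opponent's rewards. We show that the strength of this feedback is controlled by the spread of the log-probabilities in the equilibrium strategies. That spread is bounded in terms of the number of actions, however large the rewards and however low the temperature.

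Section 2 derives the limiting dynamics, and Section 3 proves the entropy inequalities we need. Section 4 gives a global Lyapunov function and a local stability criterion for zero-sum games. Section 5 treats partnership games. Section 6 constructs games of both kinds in which reckless players almost surely fail to converge.

### 1.1 Related work

Claus and Boutilier [5] studied independent Q-learners in partnership games. The closest work to ours is by Cominetti, Melo and Sorin [6], who analyse the differential equation (2) below. For general games they prove convergence under a contraction condition, which requires a temperature that is high relative to the rewards. We know of no earlier convergence theorem for these dynamics covering all zero-sum games of a given size at all temperatures.

Results that do hold at all temperatures remove the feedback described above. One way is to divide each update by the probability of the action played [13, 16]. The commonly studied "Q-learning dynamics", which converge in zero-sum network games [11], describe such a frequency-adjusted rule [10]. The other way is to keep the actor slower than the critic [4, 7, 12]. Zhang and Mazumdar [18] use a fast actor, but their learners are risk-averse and seek a different equilibrium.

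Oscillations of unadjusted Q-learning have been found in general-sum games, notably the prisoner's dilemma [1, 8, 17], and have been attributed there to unequal update frequencies. Our counterexamples lie in the two classes where the adjusted rules converge.

The maximal varentropy on a given number of points was studied by Reeb and Wolf [15]; we include a short proof of the case needed. Section 6.3 adapts the approach to unstable equilibria of Brandière and Duflo [3]; see also Pemantle [14].

### 1.2 Preliminaries

There are two players, with finite action sets $A^1,A^2$ and rewards satisfying $r^2=\sigma r^1$. The game is *zero-sum* if $\sigma=-1$ and a *partnership game* if $\sigma=1$. When $i$ is a player, $j$ is the other one. Smooth best responses are Boltzmann:

$$\beta(Q)_a=\frac{e^{Q_a/\tau}}{\sum_b e^{Q_b/\tau}}.$$

Dividing rewards and values by $\tau$, we take $\tau=1$ in all calculations. A *Nash distribution* is a pair $p=(p^1,p^2)$ with $p^i=\beta(r^i(\cdot,p^j))$.

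For a probability vector $p$ with entropy $H(p)$, put $\ell_a=\log p_a+H(p)$, so that $\sum_a p_a\ell_a=0$. The *varentropy* of $p$ is

$$V(p)=\sum_a p_a\ell_a^2,$$

where such sums run over the support of $p$. At a Nash distribution, $V(p^i)$ is the variance of $r^i(a,p^j)/\tau$ when $a$ has law $p^i$.

Our standing assumption on the learning parameters for the values is:

**G** *The sequence $\mu_n\in(0,1]$ is deterministic, $\sum\mu_n=\infty$ and $\sum\mu_n^2<\infty$.*

We use two known results, from [2, Sections 4–6] and [9].

**Proposition 1 (Benaïm)** *Let a bounded process satisfy $\theta_{n+1}=\theta_n+\mu_n(F(\theta_n)+M_{n+1}+o(1))$, where **G** holds, $F$ is smooth and generates a semiflow, and the $M_n$ are bounded martingale differences. Almost surely its interpolation is an asymptotic pseudotrajectory of the semiflow, and $\theta_n$ converges to any asymptotically stable rest point whose basin contains a limit point of the process.*

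**Proposition 2 (Hofbauer and Hopkins)** *A zero-sum game has exactly one Nash distribution. The Nash distributions of a partnership game are the interior critical points of the potential $r^1(\pi)+H(\pi^1)+H(\pi^2)$.*

## 2 A reckless learning algorithm

At stage $n$, player $i$ draws an action $a_n^i$ from $\pi_n^i$ and receives $R_n^i=r^i(a_n^1,a_n^2)$. The updates are those of [12], with the order of the timescales reversed.

**Reckless algorithm**

$$\begin{aligned}\pi^i_{n+1}&=(1-\lambda_n)\pi^i_n+\lambda_n\beta(Q^i_n),\\ Q^i_{n+1}(a)&=Q^i_n(a)+\mu_nI_{\{a^i_n=a\}}\big(R^i_n-Q^i_n(a)\big).\end{aligned}\tag{1}$$

Here **G** holds, $\lambda_n\in(0,1]$ is deterministic, and $\mu_n/\lambda_n\to0$. We include under the same name plain Q-learning, in which the first line is replaced by $\pi^i_n=\beta(Q^i_n)$.

The values stay in a fixed bounded set. Hence the lag $\eta_n=\pi_n-\beta(Q_n)$ satisfies $|\eta_{n+1}|\le(1-\lambda_n)|\eta_n|+C\mu_n$, and is bounded by a deterministic sequence tending to zero. Thus

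$$Q_{n+1}=Q_n+\mu_n\big(F(Q_n)+M_{n+1}+O(|\eta_n|)\big),$$

where the $M_n$ are bounded martingale differences and $F$ is the vector field

$$\dot Q^i_a=\pi^i_a\big(r^i(a,\pi^j)-Q^i_a\big),\qquad \pi^i=\beta(Q^i).\tag{2}$$

Its rest points are the vectors $Q^i=r^i(\cdot,p^j)$ with $p$ a Nash distribution. We call $p$ *linearly stable* if all eigenvalues of (2) at this point have negative real part.

**Theorem 3** *For the reckless algorithm, the interpolated values are almost surely an asymptotic pseudotrajectory of (2). Almost surely, if $\pi_n$ converges then its limit is a Nash distribution and $Q_n$ converges to the corresponding rest point. Each linearly stable Nash distribution is the limit with positive probability.*

**Proof** The first claim follows from Proposition 1. If $\pi_n\to p$, then $p$ is completely mixed because $Q_n$ is bounded. The drift of $Q^i_n(a)$ is then $p^i_a(r^i(a,p^j)-Q^i_n(a))+o(1)$, and $\sum\mu_nM_{n+1}$ converges. So $Q_n^i\to r^i(\cdot,p^j)$, and $\eta_n\to0$ shows that $p$ is a Nash distribution.

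For the last claim, every finite sequence of joint actions after the first stage has positive probability. Repeating a block with frequencies close to $p^1\otimes p^2$ brings $Q_n$ arbitrarily near the rest point at an arbitrarily late time $n$. By Doob's inequality, with conditional probability at least $1/2$ all later sums $\sum_{k=n}^{n'}\mu_kM_{k+1}$ are uniformly small. On that event, Gronwall's inequality on successive time intervals keeps the process in a compact subset of the basin. Proposition 1 then applies. ∎

It is convenient to describe a game by one of its Nash distributions. A completely mixed pair $p$ is a Nash distribution exactly when

$$r^1(a,b)=\text{const}+\ell^1_a+\sigma\ell^2_b+B_{ab},\qquad B^Tp^1=0,\quad Bp^2=0.\tag{3}$$

To see this, split $r^1$ into its mean, main effects and interaction under $p^1\otimes p^2$. Write $q^i=Q^i-r^i(\cdot,p^j)$, $B^1=B$ and $B^2=\sigma B^T$. Then (2) becomes

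$$\dot q^i_a=\pi^i_a\big((B^i\pi^j)_a+\sigma\,\ell^j\cdot\pi^j-q^i_a\big).\tag{4}$$

Put $P^i=\operatorname{diag}(p^i)$, $\kappa^i=P^i\ell^i$ and $G=P^1BP^2$. The derivative of $\beta$ at the rest point is $P^i-p^i(p^i)^T$, so the Jacobian of (4) at $q=0$ is

$$J=\begin{pmatrix}-P^1&G+\sigma p^1(\kappa^2)^T\\ \sigma G^T+\sigma p^2(\kappa^1)^T&-P^2\end{pmatrix}.\tag{5}$$

Every completely mixed $p$, together with any matrix $G$ having zero row and column sums, arises from a game.

## 3 Entropy inequalities

For $\alpha<1$ let $\Lambda_p(\alpha)=\log\sum_ap_ae^{-\alpha\ell_a}$. Global convergence will follow from this condition on the equilibrium strategies:

**R** *$\Lambda_p(\alpha)<-\alpha\log(1-\alpha)$ for all $\alpha<1$ with $\alpha\ne0$.*

In terms of the Rényi entropy $H_w(p)=(1-w)^{-1}\log\sum p_a^w$, condition **R** says that $|H_w(p)-H(p)|<|\log w|$ for all positive $w\neq1$.

**Lemma 4** *If $p$ has at most 34 points in its support, then $V(p)<4$. If it has at most 8, then $V(p)<2$ and **R** holds.*

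**Proof** Let $x_a=\log(p_{\max}/p_a)\ge0$, and let $\mathbb E$ denote expectation under $p$. Then $\ell=\mathbb Ex-x$. Since $p_a=p_{\max}e^{-x_a}$ and some $x_a$ is zero, for a support of at most $m$ points we have

$$g(0)+(m-1)\sup_{x\ge0}e^{-x}g(x)^+<0\quad\Longrightarrow\quad\mathbb E\,g(x)<0.\tag{6}$$

Take $g(x)=(x+1-\sqrt5)^2-4$. Then $g(0)=-2(\sqrt5-1)$, and the supremum is $2(\sqrt5+1)e^{-2\sqrt5}$, attained at $x=2\sqrt5$. So $V(p)<4$ whenever

$$m-1<\frac{\sqrt5-1}{\sqrt5+1}\,e^{2\sqrt5}=33.43\ldots$$

Now let $m=8$, and define

$$\psi_\alpha(y)=\frac{e^{\alpha y}-1-\alpha y}{\alpha^2}=y^2\int_0^1(1-t)e^{\alpha yt}\,dt,$$

so that $\psi_0(y)=y^2/2$. We apply (6) three times. In each case the supremum is attained at the only positive root of $g'=g$.

| $g(x)$ | $g(0)$ | maximiser | supremum |
|---|---|---|---|
| $x-1$ | $-1$ | $2$ | $e^{-2}<0.136$ |
| $\psi_0(x-1)-0.97$ | $-0.47$ | $3.714\ldots$ | $<0.067$ |
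| $\psi_{0.64}(x-1)-1.47$ | $<-1.06$ | $4.375\ldots$ | $<0.151$ |

Writing $\Psi(\alpha)=\mathbb E\psi_\alpha(x-1)$, we obtain

$$\mathbb Ex<1,\qquad\Psi(0)<0.97,\qquad\Psi(0.64)<1.47.\tag{7}$$

In particular $V(p)\le2\Psi(0)<2$.

Put $w=1-\alpha$ and $\phi(\alpha)=-\alpha\log(1-\alpha)$. The bounds (7) also apply to the distribution proportional to $p^w$, for which $x$ is replaced by $wx$. Under that distribution $x$ has mean $\Lambda_p'(\alpha)+\mathbb Ex$ and variance $\Lambda_p''(\alpha)$. Hence

$$\Lambda_p'(\alpha)<1/w,\qquad\Lambda_p''(\alpha)<2/w^2.$$

For $\alpha<0$ we have $\phi''=1/w+1/w^2>2/w^2$. Both $\phi$ and $\Lambda_p$ vanish to first order at zero, so $\Lambda_p<\phi$.

For $0<\alpha\le0.64$, the inequality $\log z\le z-1$ gives $\Lambda_p(\alpha)\le\alpha^2\Psi(\alpha)$. The integral formula shows that $\Psi$ is log-convex, so (7) gives $\Psi(\alpha)\le0.97e^{0.65\alpha}$. Comparing power series,

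$$\frac{\phi(\alpha)}{\alpha^2}-0.97e^{0.65\alpha}\ \ge\ 0.03-0.131\alpha+0.128\alpha^2+0.2\alpha^3.$$

The right side is positive, as the tangent bounds $\alpha^2\ge0.6\alpha-0.09$ and $\alpha^3\ge0.27\alpha-0.054$ show.

Finally, for $\alpha\ge0.64$ we have $w<1/e$, so $\phi'=1/w-1-\log w>1/w>\Lambda_p'$. The inequality therefore persists up to $\alpha=1$. ∎

**Lemma 5** *On any number $m$ of points, **R** holds if $p_{\max}\le5p_{\min}$. The set of vectors with $V(p)<2$ that satisfy **R** is open in the closed simplex.*

**Proof** In the first case $\ell$ has range at most $\log5$. Hoeffding's lemma gives $\Lambda_p(\alpha)\le0.33\alpha^2$, which suffices for $\alpha\ge-4$. For $\alpha<-4$ use $\Lambda_p(\alpha)\le|\alpha|\log5$.

For the second claim, $|H_w-H|\le\log m$, so only $w\in[1/m,m]$ matters. On this compact range the ratio $\Lambda_p/\phi$, given the value $V(p)/2$ at $w=1$, is jointly continuous in $p$ and $w$. ∎

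## 4 Zero-sum games

Let $\sigma=-1$, and consider the function

$$W(q)=\sum_{i=1}^2\sum_{a\in A^i}\big(q^i_a+e^{-q^i_a}-1\big).$$

It has the form of Volterra's function in the variables $e^{-q^i_a}$. It vanishes only at $q=0$ and has compact sublevel sets.

Define $w_i>0$ by $\pi^i_a=w_ip^i_ae^{q^i_a}$. Then $\pi^i_a\,\partial W/\partial q^i_a=\pi^i_a-w_ip^i_a$, so along (4)

$$\dot W=\sum_i(\pi^i-w_ip^i)\cdot\big(B^i\pi^j-(\ell^j\cdot\pi^j)\mathbf 1-q^i\big).$$

All terms involving $B$ disappear. Indeed $p^i\cdot B^i\pi^j=0$ by (3), and the two terms $\pi^i\cdot B^i\pi^j$ cancel. Substitute $q^i_a=\log(\pi^i_a/p^i_a)-\log w_i$ and regroup, writing $D$ for relative entropy:

$$\dot W=\sum_i\Big[(w_i-1)\,\ell^j\cdot\pi^j-D(\pi^j\|p^j)-(w_i-1)\log w_i-w_iD(p^i\|\pi^i)\Big].$$

The Gibbs variational inequality states that $f\cdot\pi-D(\pi\|p)\le\log\sum_ap_ae^{f_a}$ for every vector $f$. Applying it to the first two terms gives

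$$\dot W\le\sum_i\Big[\Lambda_{p^j}(1-w_i)-(w_i-1)\log w_i-w_iD(p^i\|\pi^i)\Big].$$

If both equilibrium strategies satisfy **R**, this is negative unless $w_1=w_2=1$ and $\pi=p$, that is, unless $q=0$. The rest point is then globally asymptotically stable, and Proposition 1 yields the following.

**Theorem 6** *In a zero-sum game whose Nash distribution satisfies **R** for both players, the reckless algorithm converges almost surely to the Nash distribution from every initial condition.*

**Corollary 7** *The reckless algorithm converges almost surely in a zero-sum game in each of the following cases:*

1. *each player has at most 8 actions, the rewards and temperature being arbitrary;*
2. *$p^i_{\max}\le5p^i_{\min}$ for both players;*
3. *every minimax strategy of either player uses at most 8 actions, and the temperature is sufficiently low.*

**Proof** Apply Lemmas 4 and 5. For the third case, note that every limit point of the Nash distributions as $\tau\to0$ is a pair of minimax strategies. ∎

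Local stability holds much more widely. For real $q$, let $m_i$ and $d_i$ be the mean and standard deviation of $q^i$ under $p^i$. From (5),

$$q^TJq=-\sum_i(m_i^2+d_i^2)+\sigma\sum_im_i\,\kappa^j\cdot q^j+(1+\sigma)\,q^1\cdot Gq^2.\tag{8}$$

The last term vanishes in a zero-sum game. Also $\kappa^j\cdot q^j$ is the covariance of $\ell^j$ and $q^j$, so its modulus is at most $d_j\sqrt{V(p^j)}$. Thus (8) is negative definite when both varentropies are below 4. With Lemma 4 this proves:

**Theorem 8** *The Nash distribution of a zero-sum game is linearly stable if $V(p^1)<4$ and $V(p^2)<4$. In particular it is linearly stable, at every temperature, when each player has at most 34 actions.*

## 5 Partnership games

When $\sigma=1$ the interaction term in (8) survives. We instead exclude imaginary eigenvalues directly.

**Theorem 9** *In a partnership game with at most 8 actions for each player, every nondegenerate local maximum of the potential is linearly stable.*

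**Proof** Extend $p^i$, $\kappa^i$, $G$ and any eigenvector by zeros, so that each player has exactly 8 coordinates. Suppose $Jq=sq$ with $\operatorname{Re}s=0$. Put

$$m_i=p^i\cdot q^i,\quad v^i=q^i-m_i\mathbf1,\quad S_i=\mathbf1\cdot v^i,\quad c_i=\kappa^j\cdot v^j,\quad\zeta=\frac1{1+8s}.$$

Summing the equations of player $i$ gives $s(S_i+8m_i)=c_i-m_i$, that is,

$$m_i=\zeta(c_i-sS_i).\tag{9}$$

So $v=0$ implies $q=0$. Multiplying the equations by $\overline{v^i}$ and adding gives

$$s\sum_i\overline{v^i}\cdot q^i=2\operatorname{Re}\big(\overline{v^1}\cdot Gv^2\big)-\sum_{i,a}p^i_a|v^i_a|^2.\tag{10}$$

The right side is the Hessian of the potential in the direction $(P^1v^1,P^2v^2)$. If $s=0$, negative definiteness gives $P^iv^i=0$. Then $m_i=c_i=0$ by (9), and $q=0$.

If $s\ne0$, then (10) shows that $\sum_i\overline{v^i}\cdot q^i$ is purely imaginary. Let $Y=\operatorname{Re}\zeta=|\zeta|^2\in(0,1)$. Using (9) and $s\zeta=(1-\zeta)/8$, we get

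$$\sum_i\Big[|v^i|^2-\frac{1-Y}8|S_i|^2+\operatorname{Re}\big(\zeta c_i\overline{S_i}\big)\Big]=0.\tag{11}$$

We show that this forces $v=0$.

Drop the player index, and let $\hat{\mathbf 1}$ and $\hat\kappa$ be the orthogonal projections of $\mathbf1$ and $\kappa$ onto $p^\perp$. Then

$$|\hat{\mathbf1}|^2=8-|p|^{-2}\le7,\qquad\hat{\mathbf1}\cdot\hat\kappa=-\frac{p\cdot\kappa}{|p|^2}\le0,$$

the latter because $p\cdot\kappa$ is the covariance of $p_a$ and $\log p_a$. With $x_a$ as in Lemma 4, $\kappa$ differs from $(-p_ax_a)_a$ by a multiple of $p$. Since $x^2e^{-x}\le4e^{-2}$,

$$|\hat\kappa|^2\le\sum_ap_a^2x_a^2\le4e^{-2}p_{\max}(1-p_{\max})\le e^{-2}<\tfrac17.$$

Choose a real unit vector $u^i\perp p^i$ with $\hat{\mathbf1}^i=f_iu^i$ and $f_i\ge0$. Decompose orthogonally

$$\hat\kappa^i=-g_iu^i+\kappa^i_\perp,\qquad v^i=z_iu^i+v^i_\perp.$$

Then $g_i\ge0$; note that $\kappa^i=0$ if $f_i=0$. The numbers $b_i=f_ig_j$ satisfy $b_i\geq0$ and $b_i^2+f_i^2|\kappa^j_\perp|^2<1$. Minimising over the $v^i_\perp$, we find that for $z\ne0$ the left side of (11) strictly exceeds

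$$\frac18\sum_i\big(1+(5+2b_i^2)Y\big)|z_i|^2-|\zeta b_1+\bar\zeta b_2|\,|z_1||z_2|.\tag{12}$$

Put $t=b_1b_2\in[0,1]$. Since $(b_1-b_2)^2\le1-t$,

$$16|\zeta b_1+\bar\zeta b_2|^2=16Y(b_1-b_2)^2+64Y^2t\le16Y(1-t)+64Y^2t.$$

On the other hand, by Cauchy–Schwarz and then the tangent bound at $t=1$,

$$\prod_i\big(1+(5+2b_i^2)Y\big)\ge\big(1+(5+2t)Y\big)^2\ge(1-t)(1+7Y)(1+3Y)+t(1+7Y)^2.$$

As $(1+7Y)(1+3Y)\ge16Y$ and $1+7Y\ge8Y$, the form (12) is nonnegative. So (11) forces $z=0$, and then $v=0$.

Thus $J$ has no eigenvalue on the imaginary axis. The same holds with $G$ replaced by $\theta G$ for $0\le\theta\le1$, because the Hessian stays negative definite. At $\theta=0$ the matrix is stable by (8) and Lemma 4. By continuity of the eigenvalues it is stable at $\theta=1$. ∎

## 6 Some difficult games

We first construct games whose only Nash distribution is unstable for (2). We then show that the stochastic algorithm cannot converge.

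### 6.1 A zero-sum game

Let $p$ be any completely mixed vector on $m$ points with $4<V<8$, where $V=V(p)$. The matrix (5) is continuous in $(p^1,p^2,G)$ up to the boundary of the simplices, so we may begin with strategies having zero entries. Take $p^1=(1,0,0)$, so that $\kappa^1=0$. Let $p^2$ be $p$ followed by one or two zeros, and write $\kappa=\kappa^2$.

Let $\xi$ equal $-\ell$ on the first $m$ coordinates, with its remaining entries chosen so that $\mathbf1\cdot\xi=0$. Then $P^2\xi=-\kappa$ and $\kappa\cdot\xi=-V$. With $X=|\xi|^2$, we require

$$X(V-4)\ge16.\tag{13}$$

Two extra coordinates always allow this, since $X$ can then be made arbitrarily large.

Consider the equation

$$Xs+V+\frac4s=\frac{2(V-2)}{s+1},\tag{14}$$

or equivalently $Xs^3+(X+V)s^2+(8-V)s+4=0$. The coefficients are positive, and (13) gives $(X+V)(8-V)<4X$. By the Routh–Hurwitz criterion there is a non-real root $s$ with positive real part. Put

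$$u=(-2,2,0),\qquad z=\Big(\frac{V-2}{s+1},\ \frac2s,\ 0\Big).$$

Since $z_1/z_2$ is not real, there is a real vector $f$ with $\mathbf1\cdot f=0$ and $f\cdot z=1$. Let $g=-(u+Vf)/X$. Equation (14) says that $u\cdot z=-V-Xs$, so $g\cdot z=s$.

The real matrix $G=f\kappa^T-g\xi^T$ has zero row and column sums, and satisfies $G\xi=u$ and $G^Tz=\kappa-s\xi$. Hence, with $\sigma=-1$,

$$J\binom z\xi=\binom{u+(V-z_1)p^1}{-G^Tz+\kappa}=s\binom z\xi.$$

Now move $p^1$ and $p^2$ slightly into the interior, keeping $G$ fixed. The unstable non-real eigenvalue persists, and (3) defines a game.

For a concrete case take $m=35$ and $p=(90,1,\dots,1)/124$. Then

$$V=\frac{90\cdot34}{124^2}(\log90)^2=4.029\ldots,\qquad\Big|\sum_a\ell_a\Big|>100.$$

A single extra coordinate already gives $X>10^4$, so (13) holds. We have proved:

**Theorem 10** *For every $\epsilon>0$ there is a zero-sum game with $V(p^1)<\epsilon$ and $V(p^2)<4+\epsilon$ for which $J$ has a non-real eigenvalue with positive real part. Such an eigenvalue also occurs in a $3\times36$ zero-sum game.*

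### 6.2 A partnership game

Give each player 12 actions, and let the common reward be

$$r(a,b)=h\big(I_{\{a=1\}}+I_{\{b=1\}}\big)+4I_{\{a=b=1\}},\qquad h=\log12-\tfrac{48}{23}=0.3979\ldots$$

Action 1 is strictly dominant. If the opponent uses it with probability $y$, the smooth best response uses it with probability $e^{h+4y}/(11+e^{h+4y})$. This function has slope below 1 except at a single point, and it fixes $y=12/23$. So the only Nash distribution is $p^i=(12,1,\dots,1)/23$.

The slope there is $4c<1$, where $c=132/529$. This distribution is therefore the nondegenerate global maximum of the potential, and all nearby games also have a unique Nash distribution.

The plane $q^1=q^2=(x,x',\dots,x')$ is invariant, and on it the linearisation is

$$\dot x=\tfrac{12}{23}\big((h+4)c(x-x')-x\big),\qquad\dot x'=\tfrac1{23}\big(hc(x-x')-x'\big).$$

The trace is $(c(11h+48)-13)/23=0.0030\ldots$ and the determinant is $12/529^2$. The two eigenvalues are therefore non-real with positive real part.

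### 6.3 Almost sure non-convergence

Let $\Sigma$ be the covariance matrix of $M_{n+1}$ when $\pi_n=p$ and $q_n=0$. The lag $\eta_n$ prevents a direct appeal to Pemantle's theorem [14], so we prove what is needed.

**Proposition 11** *Let $\mu_n=n^{-\gamma}$ with $1/2<\gamma<1$. Let either $\lambda_n=n^{-\rho}$ with $0\le\rho<\gamma$, or $\pi_n=\beta(Q_n)$. Suppose that $J$ has no eigenvalue on the imaginary axis, that it has a non-real eigenvalue $s$ with $\operatorname{Re}s>0$, and that $\dim\ker\Sigma\le1$. Then $\mathbb P(q_n\to0)=0$.*

**Proof** Call deterministic weights $g_{nk}$ *of order* $\nu\in[0,1)$ if

$$|g_{nk}|\le Ck^{-\nu}\exp\big(-c|n^{1-\nu}-k^{1-\nu}|\big)$$

for some $C,c>0$. For such weights and $a\ge0$ we have $\sum_k|g_{nk}|k^{-a}=O(n^{-a})$. For bounded martingale differences $N_k$, Azuma's inequality and the Borel–Cantelli lemma give, almost surely,

$$\sum_kg_{nk}k^{-a}N_{k+1}=O\big(n^{-a-\nu/2}\sqrt{\log n}\big).$$

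We work on the event $\Omega=\{q_n\to0\}$, allowing implied constants to be random.

For plain Q-learning the lag is zero. Otherwise put $\delta=\gamma-\rho$. Taylor's formula gives

$$\eta_{n+1}=(1-\lambda_n)\eta_n-\mu_nD\beta(Q_n)M_{n+1}+O\big(\mu_n(|q_n|+|\eta_n|+\mu_n)\big).$$

Solving this recursion produces weights of order $\rho$. So for $0\le a\le\gamma$,

$$|q_n|+|\eta_n|=O(n^{-a})\ \Longrightarrow\ \eta_n=O\big(n^{-a-\delta}+n^{-(\gamma+\delta)/2}\sqrt{\log n}\big).\tag{15}$$

Next write $q_{n+1}=q_n+\mu_n(Jq_n+M_{n+1}+\varepsilon_n)$, where $\varepsilon_n=O(|q_n|^2+|\eta_n|)$. Solve forwards on the stable subspace of $J$, and backwards from infinity on the unstable subspace. Up to an error smaller than every power of $n$, this gives $q_n=\sum_kg_{nk}(M_{k+1}+\varepsilon_k)$ with weights of order $\gamma$.

If $\eta_n=O(n^{-a})$ with $a<\gamma/2$, it follows that

$$|q_n|\le Cn^{-a}+C\sum_k|g_{nk}||q_k|^2.$$

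Divide by $\max(n^{-a},\epsilon)$ and take the supremum over $n$. Since $q_k\to0$, the quadratic terms with large $k$ can be absorbed on the left, uniformly in $\epsilon>0$. The remaining finitely many terms are $O(n^{-a})$. Letting $\epsilon\to0$ gives $q_n=O(n^{-a})$.

Alternate this estimate with (15), starting from $a=0$. We obtain $q_n=O(n^{-a})$ for every $a<\gamma/2$, and then $\varepsilon_n=O(n^{-b})$ for some $b>\gamma/2$.

Let $\theta$ be a left eigenvector for $s$, and put $h_{nk}=\mu_k\prod_{l=n}^k(1+\mu_ls)^{-1}$. Solving backwards in this direction shows that on $\Omega$

$$Z_n:=\mu_n^{-1/2}\Big(\theta\cdot q_n+\sum_{k\ge n}h_{nk}\,\theta\cdot M_{k+1}\Big)=-\mu_n^{-1/2}\sum_{k\ge n}h_{nk}\,\theta\cdot\varepsilon_k\to0.\tag{16}$$

The real and imaginary parts of $\theta$ are linearly independent, so they do not both lie in $\ker\Sigma$. Let $\mathcal F_n$ be the history before stage $n$. On $\Omega$, the quantity $\mathbb E(|\theta\cdot M_{k+1}|^2\mid\mathcal F_k)$ therefore tends to a positive constant.

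Now $\sum_{k\ge n}|h_{nk}|^2$ lies between two positive multiples of $\mu_n$. So the conditional fourth central moment of $Z_n$ given $\mathcal F_n$ is bounded. By dominated convergence for conditional expectations (Hunt's lemma), its conditional variance eventually exceeds a positive constant on $\Omega$. The Paley–Zygmund inequality gives $c_1>0$ such that

$$\liminf_n\mathbb P(|Z_n|>c_1\mid\mathcal F_n)>0\quad\text{almost surely on }\Omega.$$

By (16) and Hunt's lemma, the same conditional probability tends to zero on $\Omega$. Hence $\mathbb P(\Omega)=0$. ∎

**Theorem 12** *There are non-empty open sets of $3\times36$ zero-sum games and of $12\times12$ partnership games with the following property. For all the learning parameters in Proposition 11, and all initial conditions, the strategies $\pi_n$ almost surely fail to converge.*

**Proof** The matrices $J$ and $\Sigma$ are analytic on the connected set of parameters $(p^1,p^2,G)$. Hence so is the product $\prod_{k\le l}(s_k+s_l)$ over the eigenvalues of $J$. This product is nonzero for uniform $p^i$ and $G=0$. So on a dense open set $J$ has no eigenvalue on the imaginary axis.

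When $G=0$, a vector $(\theta^1,\theta^2)$ lies in $\ker\Sigma$ exactly when $\theta^1_a\ell^2_b+\ell^1_a\theta^2_b=0$ for all $a,b$. If neither $p^i$ is uniform, the solutions form a line. By analyticity of the minors, $\dim\ker\Sigma\le1$ on a dense open set.

Arbitrarily close to the games of Sections 6.1 and 6.2 there are therefore open sets of games with a unique Nash distribution to which Proposition 11 applies. By Theorem 3, no other limit is possible. ∎

In each of these games, take $1/2<\rho<\gamma<1$ and exchange the two sequences of learning parameters. The algorithm then converges almost surely, by the result of Leslie and Collins [12].

## 7 Conclusion

The requirement that players are not reckless cannot be dropped, in either zero-sum or partnership games. It is nevertheless unnecessary in small zero-sum games: with at most 8 actions each, two reckless players converge at every temperature. This includes two ordinary Boltzmann Q-learners. Local stability in zero-sum games is guaranteed when the standard deviation of each player's equilibrium action values is below twice the temperature, and the factor two cannot be increased.

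Some gaps remain. We have not decided linear stability in zero-sum games with 35 actions, or in partnership games with 9 to 11 actions. Global convergence is open for general zero-sum games with 9 to 35 actions, and for partnership games with fewer than 12. In particular, a cycle might coexist with a stable Nash distribution.
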